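# ERROR-CORRECTING BINARY EXPANSIONS FOR GENERAL MIXED-INTEGER LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

We ask whether bounded general integer variables can be replaced by polynomially many binary variables without losing the power of branching on them. We measure the loss by the number of steps in a proof of infeasibility. We show that it suffices to append a fixed family of parities to the bits of each variable. Every branch-and-cut proof for the original program, with variable branching and arbitrary split cuts, then becomes a polynomially longer proof that uses split cuts alone. The standard compact expansion does not have this property. We give integer programs of encoding length $N$ with polynomial-size branch-and-bound proofs, whose compact reformulations need $N^{\Omega(\sqrt{\log N})}$ steps of branching on binary variables and adding split cuts.

## 1. INTRODUCTION

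A modeler who replaces a general integer variable by binary variables gains the disjunctive theory of mixed binary programs, but can no longer branch on the value of the variable. Owen and Mehrotra (2002) argued that this is a poor trade unless the new variables receive special treatment. They left open how reformulations compare with direct methods once the binary structure is exploited. We study this question in terms of the size of branch-and-cut proofs.

Let $K\subseteq\mathbb R^n$ be a polytope whose description includes integer bounds $0\le x_j\le M_j$, with $M_j\ge1$, for $j\le p$. Let

$$K^0=\{x\in K\mid x_j\in\mathbb Z\ \text{ for } j=1,\dots,p\}.$$

Put $k_j=\lfloor\log_2M_j\rfloor+1$ and $k=\max_jk_j$. We consider proofs that $K^0$ is empty. This includes proving that no solution has cost at most $\delta$, since that condition can be added to $K$.

In mixed binary programs each branch is a face, so a tree can be converted into cuts at the root (Dash 2005; Basu et al. 2020, Theorem 2.1). With general integer variables, cuts from variable disjunctions can be infinitely slower than branching at proving optimality (Basu et al. 2020, Theorem 2.4).

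The unary expansion (Roy 2007, Bonami and Margot 2015) makes every bound on $x_j$ a face. Dash et al. (2018) showed that it and the full expansion have the strongest split closures among expansions of individual variables. However, both need about $M_j$ variables, which is exponential in the encoding length. The compact expansion needs only $k_j$. Its sequential convexification was studied by Owen and Mehrotra (2002) and Aprile et al. (2021). Bhardwaj and Narayanan (2026) bound the split rank of pure integer programs polynomially, but rank counts rounds rather than cuts.

The closest earlier results are those of Dadush and Tiwari (2020) and Fleming et al. (2021), who convert branching proofs into cutting plane proofs. The general conversion of Fleming et al. loses a factor that grows like the range of the branching functions raised to the logarithm of the tree size. We know of no earlier polynomial-size expansion for which the loss is polynomial.

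We construct such an expansion in Theorem 4. It depends only on $p$ and the numbers $k_j$, and its size is polynomial in $p$ and $k$. A branch-and-cut proof of size $S$ for the original program yields a proof with $S^2(pk)^{O(1)}$ split cuts and no branching. A plain branch-and-bound proof yields one with $S(pk)^{O(1)}$ Chvátal–Gomory cuts.

Theorem 8 shows that the extra variables cannot be omitted. The compact reformulation can be superpolynomially harder than the original program, whatever split cuts and binary branchings are used. This gives a worst-case justification of the advice of Owen and Mehrotra for the compact expansion. Both theorems count nodes and cuts. They do not address the size of cut coefficients or the task of finding a good tree.

In §2 we define the proofs and collect some standard tools. In §3 we give an example. We treat the parity expansion in §4 and prove the lower bound in §5.

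## 2. BINARY REFORMULATION AND CUTTING PLANE PROOFS

### 2.1. Binary Reformulation

The compact reformulation $K_B$ adds to $K$ binary variables $u_i^j$ and the constraints

$$x_j=\sum_{i=0}^{k_j-1}2^iu_i^j,\qquad 0\le u_i^j\le 1. \tag{1}$$

A *prefix* for $x_j$ is a nonempty binary word $a$ of length at most $k_j$. Let $\Phi_{j,a}$ be the set of points at which the leading bits of $x_j$ spell $a$.

A bound $x_j\ge l$, with $0\le l<2^{k_j}$, has one *excluded prefix* for each position $i$ at which $l$ has bit 1. It consists of the bits of $l$ above $i$, followed by 0. The excluded prefixes of an upper bound are defined in the same way with 0 and 1 exchanged. If $a$ is excluded, every point of $\Phi_{j,a}$ satisfying (1), fractional or not, violates the bound by at least one.

### 2.2. Cutting Plane Proofs

An *integer form* is an affine function of the integer variables with integer coefficients and constant term. A *split cut* for a polytope $P$ is an inequality valid on both $P\cap\{g\le0\}$ and $P\cap\{g\ge1\}$, for some integer form $g$. If the second set is empty, $g\le0$ is a *Chvátal–Gomory (CG) cut*.

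To *derive* an inequality from $P$ is to add cuts one at a time until it is valid. To *refute* $P$ is to add cuts until the polytope is empty. The *length* is the number of cuts. A derivation from $P$ is also a derivation from any smaller polytope.

A *branch-and-cut proof* is a tree of polytopes whose leaves are empty. Each other node either adds a split cut or branches on one variable, $x_j\le\theta$ or $x_j\ge\theta+1$. Its *size* is the number of nodes. It is a *branch-and-bound proof* if it has no cuts. We may assume that each branching divides the current integer range of its variable into two nonempty parts. In a reformulation, branching is restricted to binary variables, while splits may use all integer variables.

The following tools are standard (Cook et al. 1987, Dash 2005, Dadush and Tiwari 2020, Fleming et al. 2021).

**Lemma 1.** *Let $P$ be a polytope and $h$ an integer form.*

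*(a) If $h\ge0$ on $P$ and $P\cap\{h=0\}$ has a refutation of length $L$, then $h\ge1$ can be derived with $L+1$ cuts.*

*(b) (Sweeping.) Suppose that $h$ varies by at most $\Delta$ on $P$, and that $P\cap\{h=c\}$ has a refutation of length at most $L$ for every integer $c\le\gamma$. Then $h\ge\lfloor\gamma\rfloor+1$ can be derived with at most $(\Delta+2)(L+1)$ cuts. Taking $\gamma$ large refutes $P$.*

*(c) (Scanning.) Let $y_1,\dots,y_\ell$ be binary variables and $a\in\{0,1\}^\ell$. Consider the face $y=a$ and the $\ell$ faces on which $y$ first differs from $a$ in a given position. If each has a refutation of length at most $L$, then $P$ has one of length at most $(\ell+1)(L+1)$.*

*If the given refutations use only CG cuts, so do the resulting derivations.*

Proof. For (a), replace each successive cut $f\le0$ by $f\le\lambda h$, where $\lambda$ is a large integer. This changes nothing on $\{h=0\}$. For large $\lambda$ the new inequality holds at all vertices of both sides of the split, so it is a split cut. For a CG cut, $f-\lambda h<1$ holds at all vertices, so it remains a CG cut. At the end $h>0$ on the polytope, and $h\ge1$ is a CG cut.

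For (b), round up the minimum of $h$ and apply (a) repeatedly. For (c), use (a) to derive $y_1=a_1$, then $y_2=a_2$, and so on. □

**Lemma 2.** *Let $P$ satisfy (1). Suppose that $P\cap\Phi_{j,a}$ has a refutation of length at most $L$ for every excluded prefix $a$ of a bound on $x_j$. Then the bound can be derived with at most $k(L+1)$ cuts. These are CG cuts if the given ones are.*

Proof. By complementing bits, assume that the bound is $x_j\ge l$. Drop the superscript $j$. For each $i$ with $l_i=1$, put

$$h_i=u_i+\sum_{i'>i,\ l_{i'}=0}u_{i'}.$$

We derive $h_i\ge1$ in decreasing order of $i$. Given the earlier inequalities, $h_i=0$ forces the excluded prefix at position $i$, so Lemma 1(a) applies. Multiplying these inequalities by $2^i$ and summing gives

$$\sum_{l_i=1}2^i(1-u_i)\le\sum_{l_i=0}2^iu_i,$$

which is $x_j\ge l$. □

The recursion of Fleming et al. (2021) now shows that the compact reformulation loses at most a quasi-polynomial factor.

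**Proposition 3.** *If $K$ has a branch-and-cut proof of size $S$, then $K_B$ has a refutation with fewer than $S^{\log_2(k+1)}$ split cuts.*

Proof. Put $\alpha=\log_2(k+1)$. We show by induction that the length $L$ satisfies $L+1\le S^\alpha$. Leaves and cutting nodes are immediate.

At a branching node with subtrees of sizes $S_1\le S_2$, use the smaller subtree in Lemma 2 to derive the bound defining the larger one. Then use the larger subtree. This gives $L+1\le kS_1^\alpha+S_2^\alpha\le(S_1+S_2)^\alpha$. The last inequality holds because $kt^\alpha+(1-t)^\alpha$ is convex and equals 1 at $t=0$ and $t=1/2$. □

## 3. AN EXAMPLE

Consider

$$K=\Big\{x\in[0,3]^p\ \Big|\ x_j\ge\tfrac12\ \text{ for all } j,\quad \sum_jx_j\le p-\tfrac12\Big\}.$$

Branching successively on $x_j\le0$ or $x_j\ge1$ gives a proof with $p+1$ leaves.

Now branch on the bits, and follow only branches consistent with some $x\in\{1,2\}^p$. The first branching on a bit of $x_j$ always has two such children. After $r$ variables have been touched, give them their values and set the others to $1/2$. This point is feasible unless $r\ge p/3$. Hence branch-and-bound on $K_B$ needs at least $2^{p/3}$ leaves. The cause is that $x_j\ge1$ is not a face of the square of bits.

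In this example the cuts $u_0^j+u_1^j\ge1$ repair the loss, but §5 shows that cuts do not always suffice. Another repair is to append the parity $u_0^j\oplus u_1^j$. The indicator of each of the four values of $x_j$ is then an affine function of three binary variables.

With $k$ bits, exact indicators of all values need exponentially many variables. We will use approximate indicators, and derive the bounds on their errors with cuts.

## 4. THE PARITY EXPANSION

**Theorem 4.** *One can append to the compact reformulation $(pk)^{O(1)}$ binary variables and constraints, depending only on $p,k_1,\dots,k_p$, so that the resulting polytope $K_\oplus$ has the following properties.*

*(a) It projects onto $K$, and its mixed-integer points correspond bijectively to $K^0$.*

*(b) If $K$ has a branch-and-cut proof of size $S$, then $K_\oplus$ has a refutation with $S^2(pk)^{O(1)}$ split cuts.*

*(c) If $K$ has a branch-and-bound proof of size $S$, then $K_\oplus$ has a refutation with $S(pk)^{O(1)}$ CG cuts.*

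The new variables encode each prefix in a small-bias code (Naor and Naor 1993). Comparing numbers through fingerprints of their prefixes is familiar from communication complexity (Nisan 1993). Reducing bias by taking parities along an expander is an idea of Rozenman and Wigderson; see Ta-Shma (2017), and Rozenman and Vadhan (2005) for the two-phase schedule. We show that the bias bound has a short CG derivation, and that this is enough to remove branching.

### 4.1. Construction

The *sign* of a binary variable $y$ is $1-2y$. To append the parity of $y$ and $y'$ is to add a binary variable $y''$ with

$$|y-y'|\le y''\le\min\{y+y',\,2-y-y'\}. \tag{2}$$

We allow the constant 0 in place of a variable. These four inequalities are feasible for all $y,y'\in[0,1]$. If $y$ is 0 or 1, they force the sign of $y''$ to be the product of the other two signs, even when $y'$ is fractional. We append only parities, so part (a) follows.

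Put $\varepsilon=1/(8pk)$ and $b_0=1-2/(k+1)$. As long as $b_t>\varepsilon$, define

$$(\lambda_t,\ b_{t+1})=\begin{cases}\big(1/10,\ \ 1-1.1(1-b_t)\big)&\text{if } b_t>1/4,\\[2pt] \big(b_t^2/2,\ \ 2b_t^2\big)&\text{if } b_t\le1/4.\end{cases}$$

In both cases

$$b_t^2+\lambda_t(1-b_t^2)+\varepsilon^2/2\le b_{t+1}. \tag{3}$$

In the first case this follows from $0.9(1+b_t)\ge1.125$ and $\varepsilon^2/2\le(1-b_t)/40$.

For every $m$ and $0<\lambda\le1/2$, there is a regular multigraph on $m$ vertices, of degree $\lambda^{-O(1)}$, whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$. One may take a power of an explicit constant-degree expander (Alon 2021).

For each $j$ and each $\ell\le k_j$, we build lists of signs called *layers*.

- Layer 0 contains the signs of the leading $\ell$ bits of $x_j$, padded with the constant $+1$ to length $m_0=k+1$.
- Given layer $t$, with entries $s_1,\dots,s_{m_t}$, append a parity for every ordered pair $\alpha\ne\beta$. Call its sign $s_{\alpha\beta}$, and put $s_{\alpha\alpha}=1$.
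- Layer $t+1$ lists $s_{\alpha\beta}$ over all arcs of an expander on $m_t$ vertices with parameter $\lambda_t$.

We stop when $b_t\le\varepsilon$. The first case of the schedule occurs $O(\log k)$ times, with constant degree. In the second case $2b_t$ is squared at each step, so the product of the degrees is $\varepsilon^{-O(1)}$. The last layer therefore has length $m=(pk)^{O(1)}$, the same for all $j$ and $\ell$.

Let $a$ be a prefix of length $\ell$. Let $\sigma_\alpha$ be the value taken by $s_\alpha$ on $\Phi_{j,a}$. For layer $t$ define the affine function

$$E^t=\frac1{m_t}\sum_\alpha\sigma_\alpha s_\alpha .$$

Write $E_{j,a}$ for this function on the last layer. Then $mE_{j,a}$ is an integer form, and $E_{j,a}=1$ on $K_\oplus\cap\Phi_{j,a}$.

### 4.2. Deriving the Error Bound

Call a derivation *short* if it consists of $(pk)^{O(1)}$ CG cuts. We sweep only forms of polynomial range, and we nest sweeps and scans only to a constant depth. These operations therefore preserve shortness. Throughout, $P$ is a polytope contained in $K_\oplus$.

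For a fixed layer and prefix, put $\xi_\alpha=\sigma_\alpha s_\alpha$ and $Y_{\alpha\beta}=\sigma_\alpha\sigma_\beta s_{\alpha\beta}$. These are integer forms with values in $[-1,1]$.

**Lemma 5.** *Let $z$ be an integer vector with entries of magnitude $(pk)^{O(1)}$. Then $z^TYz\ge0$ has a short derivation from $P$. If $|z^T\xi|\le\gamma$ on $P$, so does $z^TYz\le\gamma^2$.*

Proof. Work first on a slice $z^T\xi=c$. By (2), the integer form

$$g_\alpha=\sum_\beta z_\beta Y_{\alpha\beta}-c\,\xi_\alpha$$

vanishes whenever $\xi_\alpha=\pm1$. Any slice on which $g_\alpha$ is a nonzero constant is thus refuted by scanning one variable. Sweeping from both sides derives $g_\alpha=0$. Summing these equations with weights $z_\alpha$ gives $z^TYz=c^2$.

Now consider a slice $z^TYz=c'$ with $c'<0$, or with $c'>\gamma^2$ under the extra hypothesis. Sweeping $z^T\xi$ refutes it, by the preceding paragraph. Sweeping $z^TYz$ finishes the proof. □

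**Lemma 6.** *Suppose that on $P$ one of the leading $\ell$ bits of $x_j$ is fixed opposite to its value in $a$. Then $|E_{j,a}|\le\varepsilon$ has a short derivation.*

Proof. One term of $m_0E^0$ is $-1$, and a padding term is $+1$. Hence $|E^0|\le b_0$.

Suppose that $|E^t|\le b_t$ has been derived. Let $A$ be the normalized adjacency matrix of the expander, and put $J=\mathbf 1\mathbf 1^T/m_t$ and $\tau=\langle J,Y\rangle/m_t$. Lemma 5 with $z=\mathbf 1$ derives $0\le\tau\le b_t^2$.

The two matrices

$$Q_\pm=\lambda_t(I-J)\pm(A-J)$$

are positive semidefinite, with norm at most 2. Write each as a sum of $m_t$ matrices $qq^T$, with $\|q\|_\infty\le\sqrt2$. Round every $q$ to a vector $z/H$, where $z$ is integral. This changes $\langle Q_\pm,Y\rangle/m_t$ by $O(m_t^2/H)$, which is at most $\varepsilon^2/2$ for a polynomially large $H$.

Derive $z^TYz\ge0$ for each rounded vector. Since $\langle I,Y\rangle=m_t$ and $E^{t+1}=\langle A,Y\rangle/m_t$, we obtain

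$$|E^{t+1}-\tau|\le\lambda_t(1-\tau)+\varepsilon^2/2 .$$

By (3), $|E^{t+1}|\le b_{t+1}$. The layers are treated one after another, so their costs add. □

### 4.3. Removing the Branching

Let $R$ be a box given by integer bounds on $x_1,\dots,x_p$, within $\prod_j[0,2^{k_j}-1]$. Let $C_R$ be the sum of $E_{j,a}$ over the excluded prefixes of its bounds. There are at most $2pk$ terms.

**Lemma 7.** *(a) If $x\in R$ on $P$, then $C_R\le1/4$ has a short derivation.*

*(b) If $C_R\le1/2$ on $P$, then the bounds of $R$ have a short derivation.*

Proof. For (a), each excluded prefix has $P\cap\Phi_{j,a}=\emptyset$. A slice with $E_{j,a}>\varepsilon$ is therefore refuted by scanning against $a$ and applying Lemma 6. Sweeping $mE_{j,a}$ derives $E_{j,a}\le\varepsilon$. Now sum these inequalities.

For (b), the same argument derives $E_{j,a}\ge-\varepsilon$ for every excluded prefix, because $E_{j,a}=1$ on $\Phi_{j,a}$. It follows that $C_R\ge3/4$ on each such $\Phi_{j,a}$. These faces are now empty, and Lemma 2 derives the bounds. □

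Proof of Theorem 4. Associate with each node the box $R$ defined by its branching decisions. Working upward from the leaves, we derive

$$mC_R\ge\lfloor m/2\rfloor+1 \tag{4}$$

as an inequality for the whole polytope. By sweeping $mC_R$, it suffices to refute each slice on which $C_R$ is a constant at most $1/2$. On such a slice, first derive $x\in R$ by Lemma 7(b).

At a leaf, add in order the cuts on the path from the root. Each is a split cut here, because $R$ is contained in the box where it was generated. After at most $S$ cuts the slice is empty.

A cutting node has the same box as its child, so (4) is already available.

At a node branching on $x_j\le\theta$ or $x_j\ge\theta+1$, scan the bits of $x_j$ against those of $\theta$, from the top. On each resulting face, (1) implies one of the two branching inequalities. Thus $x$ lies in the box $R'$ of a child. Lemma 7(a) derives $C_{R'}\le1/4$, contradicting (4) for that child.

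For the root take $R=\prod_j[0,2^{k_j}-1]$. Then $C_R=0$, so (4) makes the polytope empty. Each node costs $S(pk)^{O(1)}$ cuts. If the tree has no cuts, each node costs $(pk)^{O(1)}$ CG cuts. □

## 5. A LOWER BOUND FOR THE COMPACT EXPANSION

**Theorem 8.** *There is an infinite family of bounded, infeasible pure integer programs with the following properties. A program of encoding length $N$ has a branch-and-bound proof of size $N^{O(1)}$. Every branch-and-cut proof for its compact reformulation, with branching on binary variables and arbitrary split cuts, has size $N^{\Omega(\sqrt{\log N})}$.*

By Theorem 4(c), the parity expansions of these programs have CG refutations of polynomial length.

The usual route to lower bounds for cuts is interpolation (Pudlák 1997, Dash 2005), which also bounds branching proofs (Gläser and Pfetsch 2023). We argue directly with the inequalities instead.

### 5.1. The Programs

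Take a cubic expander with vertex set $V$ and $w$ edges. It is connected, and for a constant $\gamma>0$ every set of between $|V|/3$ and $2|V|/3$ vertices has at least $\gamma w$ boundary edges. At each vertex, prescribe the parity of the sum of the three incident edge labels, so that the prescribed parities have odd total. No labeling $z\in\{0,1\}^w$ satisfies all vertices, but any proper subset of the vertices can be satisfied.

The *label* of a nonzero binary vector is 1 if its highest nonzero index is even, and 0 otherwise. Up to complementation, this is the odd-max-bit function of Beigel (1994).

Each edge $e$ has binary variables $v_{e,0},\dots,v_{e,k-1}$ and a general integer variable $x_e\in[0,2^k-1]$. We fix $k=2^{\Theta(w)}$ below. The constraints are

$$x_e=\theta+\sum_i(-2)^iv_{e,i},\qquad\text{where }\ \theta=\sum_{i<k,\ i\text{ odd}}2^i, \tag{5}$$

$$\sum_iv_{e,i}\ge1,\qquad \sum_{r=1}^3\Big(1-v_{e_r,i_r}+\sum_{i>i_r}v_{e_r,i}\Big)\ge1. \tag{6}$$

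The last inequality is imposed for the three edges at each vertex, and for each triple of highest indices $(i_1,i_2,i_3)$ whose labels violate that vertex.

For the upper bound, branch on $x_e\ge\theta$ or $x_e\le\theta-1$ for every $e$, and read the outcomes as labels 1 and 0. Some vertex is violated. For its three edges, branch on the $v_{e,i}$ from the top until a 1 is found. A label that disagrees with the first branching contradicts (5). Every other outcome contradicts (6). The tree has at most $2^w(k+1)^3$ leaves, and $N=2^{\Theta(w)}$.

A *semantic proof* is a sequence of linear inequalities in $v$ whose last member fails at every binary point. Each member is one of (6), holds at every binary point, or is implied on binary points by two earlier members.

**Lemma 9.** *A branch-and-cut proof of size $S$ for the compact reformulation gives a semantic proof of length $O(wkS)$.*

Proof. Substitute (5) for $x_e$. Substitute $v_{e,i}$ for $u_i^e$ when $i$ is even, and $1-v_{e,i}$ when $i$ is odd. Every binary $v$ then gives an integer point satisfying all constraints except possibly (6).

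The branchings leading to a node form a conjunction $\sigma$ of conditions on single coordinates of $v$. For any inequality $F$, the statement "$\sigma$ implies $F$" is equivalent on binary points to a linear inequality, obtained by adding a large penalty for each failed condition.

Consider a cut $F$ at this node. By Farkas' lemma, on each side of its split it follows from the side's inequality and one nonnegative combination of $O(wk)$ inequalities of the node. Build both combinations one term at a time, conditionally on $\sigma$. Together they imply "$\sigma$ implies $F$."

In the same way, obtain "not $\sigma$" at each leaf. Combining these statements up the tree gives a contradiction. □

### 5.2. From Inequalities to Labels

The main step is the following lemma, proved in §5.3.

**Lemma 10.** *Fix $c>0$. For all large $w$ there is an even $n_0$, with $2^w\le n_0\le2^{O(w)}$, having the following property. Consider at most $2^{w^{3/2}}$ linear forms on $\{0,1\}^{n_0}$, each taking at most $2^{w^3}$ values. There is a random pair of nonempty sets $G^0,G^1$, with $G^b$ consisting of vectors of label $b$, such that each form $f$ satisfies*

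$$\Pr\Big[\max_{G^0}f\ne\max_{G^1}f\Big]\le2^{-c\sqrt w}.$$

Say that the pair *balances* $f$ if the two maxima agree. Take $c=4/\gamma$ and $k=2^wn_0$. Theorem 8 follows from Lemma 9 and the next proposition.

**Proposition 11.** *For large $w$, every semantic proof has length greater than $2^{w^{3/2}}$.*

Proof. Suppose that $a_t\cdot v\le b_t$, for $t=1,\dots,s$, is a semantic proof with $s\le2^{w^{3/2}}$.

*Choosing a scale.* Divide the coordinates of each edge into $2^w$ consecutive *zones* of length $n_0$. Choose one zone $Z_e$ for each edge, uniformly and independently. Set all higher zones to zero. The lower zones of all edges together form the *reservoir*.

Put $r=\lceil\log_2(swn_0)\rceil+1$. For a zone $Z$, let $\lambda_t(Z)$ be the largest $\lambda$ such that some $r$ coefficients of $a_t$ in $Z$ have their $2^r$ subset sums pairwise at least $\lambda$ apart. Let $\lambda_t$ be the maximum of $\lambda_t(Z)$ over reservoir zones, or 0 if there are none.

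Call $e$ *steep* for $t$ if $\lambda_t(Z_e)>\lambda_t$. In that case $Z_e$ is the lowest zone of $e$ whose value exceeds $\lambda_t$. There are at most $w2^w+1$ possible values of $\lambda_t$. The probability of at least $\gamma w/2$ steep edges is therefore at most

$$(w2^w+1)\,2^w\,2^{-\gamma w^2/2}.$$

We may thus fix the zones so that every $t$ has fewer than $\gamma w/2$ steep edges.

*Rounding.* Suppose that $e$ is not steep for $t$. Choose a maximal set of coefficients in $Z_e$ whose subset sums are pairwise more than $\lambda_t$ apart. It has fewer than $r$ members. By maximality, every coefficient in $Z_e$ is within $\lambda_t$ of a $\{0,\pm1\}$-combination of these members.

Replace each coefficient by such a combination. The resulting form $f_{t,e}$ takes at most $(2n_0+1)^r\le2^{w^3}$ values. Between any two binary vectors on $Z_e$, the changes in $a_t$ and in $f_{t,e}$ differ by at most $n_0\lambda_t$.

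Apply Lemma 10 independently for each edge, obtaining sets $G_e^0,G_e^1$. The probability that some $t$ has at least $\gamma w/2$ unbalanced edges is at most $s\,2^w2^{-2w^{3/2}}<1$. Fix sets for which this does not happen. Let $J_t$ be the set of edges that are steep or unbalanced for $t$. Then $|J_t|<\gamma w$.

*Paying for the rounding.* We construct binary vectors $\rho_1,\dots,\rho_{s+1}$ on the reservoir such that

$$a_t\cdot\rho_t\ge a_t\cdot\rho_{t'}+wn_0\lambda_t\qquad\text{for all } t'>t. \tag{7}$$

Start with all vectors. At step $t$, let $\rho_t$ maximize $a_t$ among those remaining. Delete those whose value is greater than $a_t\cdot\rho_t-wn_0\lambda_t$.

If $\lambda_t=0$, nothing is deleted. Otherwise, fix all coordinates except $r$ that attain $\lambda_t$. At most $wn_0$ of the $2^r$ completions are deleted. Each step thus deletes less than a $1/s$ fraction of the cube, and a vector $\rho_{s+1}$ remains.

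*Passing to labelings.* Write $G^z=\prod_eG_e^{z_e}$. Put $z\in X_t$ if inequality $t$ is violated by some $(\rho_{t'},y)$, where $t'>t$, $y\in G^{z'}$, and $z'$ agrees with $z$ on $J_t$. Membership in $X_t$ depends only on the labels in $J_t$.

If $z\in X_t$, then inequality $t$ is violated by some $(\rho_t,y)$ with $y\in G^z$. To see this, replace $y_e$, for each $e\notin J_t$, by a maximizer of $f_{t,e}$ on $G_e^{z_e}$. Balance ensures that no $f_{t,e}$ decreases. Hence $a_t$ decreases by at most $wn_0\lambda_t$, and (7) makes up the loss.

This has three consequences.

- If $t$ follows from $t_1$ and $t_2$, then $X_t\subseteq X_{t_1}\cup X_{t_2}$.
- For an initial inequality, either $X_t$ is empty or all its members violate one fixed vertex.
- The set $X_s$ contains every labeling.

We finish with the argument of Ben-Sasson and Wigderson (2001). Let $\mu(t)$ be the least size of a vertex set that every $z\in X_t$ violates somewhere. This quantity is subadditive, is at most 1 initially, and equals $|V|$ at $s$. So some $t$ has $|V|/3<\mu(t)\le2|V|/3$.

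Take a smallest vertex set for this $t$, and let $e$ be a boundary edge. By minimality, some $z\in X_t$ violates only the endpoint of $e$ within the set. Flipping $z_e$ gives a labeling outside $X_t$, so $e\in J_t$. Thus $|J_t|\ge\gamma w$, a contradiction. □

The inequalities (6) are clauses, so a by-product is that Cutting Planes does not polynomially simulate Stabbing Planes, a comparison raised by Beame et al. (2018) and Fleming et al. (2021). Theorem 8 requires more than that separation: every branching is on a single variable, and the bits of that variable are available to the cuts.

### 5.3. Proof of the Balancing Lemma

By the minimax theorem, it suffices to fix a distribution $\pi$ on the forms and find one pair that balances all but $2^{-c\sqrt w}$ of its mass. We discard forms of mass zero and construct the pair at random.

We will give most forms $f$ two vectors, one of each label, with equal $f$-values. The difficulty is to ensure that no vector given to another form has a larger $f$-value. We use the lower coordinates to divide the forms into cells, so that each form prefers the vectors of its own cell by a sufficient margin. The conditioning step below comes from Montanari (2008) and Raghavendra and Tan (2012). The random shifts come from Miller et al. (2013).

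**Parameters.** Set

$$\eta=2^{-\lceil(c+1)\sqrt w\rceil},\qquad \Gamma=2^w,\qquad D=\lceil\sqrt w\rceil+1,\qquad \Lambda=\eta^{-2},\qquad B=\eta^{-6},$$

$$T=B^{2D},\qquad \beta=\Big(\frac{\eta}{\Gamma T}\Big)^2,\qquad H=\frac{w^3}{\beta^{4}},\qquad m=\frac{(DH+1)w^3}{\eta},\qquad n_0=2mT.$$

Then $2^w\le n_0\le2^{O(w)}$ and $T\sqrt\beta=\eta/\Gamma$.

**Blocks.** Divide the coordinates into $T$ consecutive *blocks*, each consisting of $m$ consecutive pairs. Independently for each block $j$, choose a depth $i_j$ uniformly from $\{1,\dots,m\}$. Let $\Omega_j$ be the set of vectors on this block with exactly one 1 in each of the lowest $i_j$ pairs and zeros elsewhere. Choose a *base point* $o_j$ uniformly from $\Omega_j$. For a vector $y$ on a block, $f(y)$ denotes its contribution to $f$.

Choose nested intervals of blocks $I_0\supset I_1\supset\dots\supset I_D=\{j^*\}$, where $I_0$ contains all blocks. To obtain $I_r$, cut $I_{r-1}$ into $B$ equal *sections* and choose one uniformly. Then cut this section into $B$ equal *groups* and choose one uniformly.

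The blocks in lower sections are the *selector blocks* of stage $r$. The blocks in lower groups of the chosen section are its *bonus blocks*. Every block below $j^*$ is a selector or bonus block of exactly one stage.

**One stage.** Initially all forms lie in one cell, and $U_j=\Omega_j$. A cell at stage $r$ carries sets $U_j$ for $j\in I_{r-1}$. Let $\pi'$ be $\pi$ conditioned on the cell. With fresh randomness, process it as follows.

1. *Pin.* Choose $\kappa$ uniformly from $\{0,\dots,H-1\}$, and draw $\kappa$ independent forms from $\pi'$, called pins. Let $V_j$ consist of the points of $U_j$ on which all pins take the same values as on $o_j$. Let $\mu_j$ be uniform on $V_j$.

2. *Trim.* Let $q_j(f)$ be the largest $q$ with $\mu_j(f\ge q)\ge\beta$. Put
$$U_j'=\big\{y\in V_j\ \big|\ \pi'\{f: f(y)>q_j(f)\}\le\sqrt\beta\big\}.$$
If $V_j$ is empty, so is $U_j'$. Otherwise Markov's inequality gives $\mu_j(U_j')\ge1-\sqrt\beta$. Abandon the cell if $o_j\notin U_j'$ for a selector or bonus block. Define the *weight* of a set $A$ of blocks by
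$$W_f(A)=\sum_{j\in A}\Big(\max_{U_j'}f-f(o_j)\Big)^+ .$$

3. *Propose.* Each form $g$ in the cell proposes two *options*, which are vectors $y=(y_j)$ on the selector blocks. Its *peak option* maximizes $g$ on each $U_j'$. Its *typical option* has $y_j\in V_j$ and $g(y_j)\ge q_j(g)$ for all $j$. It is selected by the rule below.

4. *Shift.* Give each bonus group an independent uniform rank in $\{1,\dots,2\Lambda\}$. Give each option an independent integer shift $\chi\ge0$ with $\Pr[\chi\ge i]=(1-\eta)^i$. A peak option *opens* the bonus groups of rank at most $\chi$. A typical option opens those of rank at most $\chi+\Lambda$.

5. *Choose.* Each $f$ chooses the option with the highest score
$$\sum_{\text{selector }j}f(y_j)+\sum_{\text{bonus }j}f(o_j)+W_f(\text{opened groups}).$$
Ties follow a fixed order with typical options first. Forms choosing the same option make up a child cell, which inherits $U_j'$ for $j\in I_r$. A child of $\pi'$-mass greater than $1/\Gamma$ is *terminal*. The other children proceed to the next stage.

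To complete step 3, call a selector vector $y$ *close* for $f$ if

$$\sum_{\text{selector }j}\Big(\max_{U_j'}f-f(y_j)\Big)\le W_f(\text{all bonus blocks}). \tag{8}$$

The option chosen by $f$ is close, since it scores at least as well as the peak option of $f$. Call $f$ *sharp* if a sample from $\prod_j\mu_j$ is close with probability at most $2\eta/\Gamma$. Among its permitted vectors, each typical option minimizes the $\pi'$-mass of sharp forms for which it is close.

**The two sets.** Call $f$ *successful* if the following conditions hold.

- (S1) At each of its stages, $o_j\in U_j'$ for all $j\in I_{r-1}$.
- (S2) At each of its stages, its chosen option beats every other option by at least $W_f(I_r)$.
- (S3) It enters a terminal cell at some stage $r\le D$, and $W_f(I_r)=0$ at that stage.
- (S4) Its last set $U'_{j^*}$ contains vectors $y^0,y^1$, of labels 0 and 1, with $f(y^0)=f(y^1)=f(o_{j^*})$.

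For successful $f$, define $v_f^b$ as follows. On the selector blocks of its stages, use its chosen options. On opened bonus blocks, use maximizers of $f$ on $U_j'$. On all other blocks below $j^*$, use base points. Use $y^b$ on $j^*$, and zeros above it. Then $v_f^b$ has label $b$, and $f(v_f^0)=f(v_f^1)$.

Let $G^b$ be the set of these vectors. If no form is successful, use any singleton of label $b$.

We claim that $f(v_g^b)\le f(v_f^b)$ whenever $f$ and $g$ are successful. Let $r$ be the last stage that they begin in the same cell.

On the blocks of earlier stages they use the same options, and $v_f^b$ maximizes $f$ on the opened blocks. On the blocks of stage $r$, the $f$-value of $v_f^b$ is its score. The $f$-value of $v_g^b$ there is at most the score that $f$ gives to the option chosen by $g$.

On the blocks of $I_r$ up to $j^*$, the entries of $v_g^b$ lie in the sets $U_j'$ of stage $r$. Their $f$-value exceeds that of the base points by at most $W_f(I_r)$. The entries of $v_f^b$ have at least the value of the base points, because its own peak option is available at each later stage.

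If $f$ and $g$ choose different options at stage $r$, the claim follows from (S2). Otherwise their common child is terminal, and it follows from (S3). Hence every successful form is balanced.

It remains to show that $f\sim\pi$ fails with probability $O(D\eta)$, which is at most $2^{-c\sqrt w}$ for large $w$.

**Conditioning and (S1).** The choices at a stage use only its selector and bonus blocks. Condition on the earlier stages, on the cell containing $f$, and on the depths and earlier pin values in $I_{r-1}$. Assume also that $o_j\in U_j$ throughout $I_{r-1}$, as holds unless (S1) has already failed.

Then $f$ has law $\pi'$, and the base points in $I_{r-1}$ are uniform on the sets $U_j$. They are independent of each other, of $f$, and of the next section and group. After step 1 is revealed, they have laws $\mu_j$. Thus (S1) fails at this stage with probability at most $T\sqrt\beta\le\eta$.

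**Comparable weights.** The positive weights of disjoint sets of blocks occupy at most $2w^3$ dyadic intervals $(2^i,2^{i+1}]$. Otherwise there would be $w^3+1$ weights, each more than twice the preceding one. Each is a difference of two values of $f$ on its own coordinates, so $f$ would take more than $2^{w^3}$ values.

The weights do not depend on the next section or group. Therefore, except with probability $2w^3\eta^{-4}/B\le\eta$, the following holds:

$$\begin{gathered}\text{the chosen section has weight zero, or at least }\eta^{-4}\\ \text{lower sections have more than half its weight.}\end{gathered} \tag{9}$$

The same statement holds for the chosen group within its section.

**Condition (S2).** This is automatic if $W_f(I_r)=0$. Otherwise, by the group version of (9) and a Chernoff bound, every rank receives total weight at least $W_f(I_r)$, except with probability $O(\eta)$. All shifts are smaller than $\Lambda$, except with probability $2\cdot2^{w^{3/2}}e^{-1/\eta}\le\eta$.

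Fix all shifts but one. The values of the remaining shift at which its option wins form a set $\{\chi\ge\tau\}$, possibly empty. We have $\Pr[\chi\ge\tau+1]=(1-\eta)\Pr[\chi\ge\tau]$. Summing over options shows that, with probability $1-\eta$, the winner has a positive shift and would still win with one less. Its margin is then at least the weight of one rank. So (S2) fails with probability $O(\eta)$ per stage.

**Condition (S3).** We first show that, except with probability $O(\eta)$, either $W_f(I_r)=0$ or $f$ is sharp.

Let $\omega$ be the weight of the chosen section, and suppose that $\omega>0$. Condition on $f$, the sets $V_j$, this section, and its base points. Let $e$ be the expected number of lower sections of weight greater than $\omega/2$. By (9) and Markov's inequality, the event that $\omega>0$ and $e<\eta^{-3}$ has probability at most $2\eta$.

If $e\ge\eta^{-3}$, replace the base points on the selector blocks by a fresh sample $y$. Except with probability

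$$\exp(-e/8)+T\sqrt\beta\le2\eta/\Gamma,$$

at least two lower sections have weight greater than $\omega/2$, and every $y_j$ lies in $U_j'$. The left side of (8) then exceeds $\omega$, while the right side is at most $\omega$. Thus $f$ is sharp.

We next show that terminal children contain few sharp forms. Suppose that all shifts are smaller than $\Lambda$. A form prefers a peak option $y$ to its own typical option only if $f(y_j)>q_j(f)$ for some $j$. By trimming, such forms have mass at most $T\sqrt\beta<1/\Gamma$. Hence terminal children come from typical options.

For a selector block $j$, let $\iota_j$ be the average mutual information between $f(y)$ and $f'(y)$, where $y\sim\mu_j$ and $f,f'$ are independent draws from $\pi'$. Its expectation over the pin values is the decrease in conditional entropy caused by one further pin. Averaging over the pins and over $\kappa$ makes these decreases telescope. Therefore

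$$\mathbb E\,\iota_j\le w^3/H=\beta^4.$$

Let $A\subseteq V_j$ have $\mu_j(A)\ge\beta$. Let $d_f$ be the total variation distance between the laws of $f$ on $A$ and on $V_j$. Choose an event determined by $f(y)$ whose probability increases by $d_f$ on $A$. Let $\varphi_f$ be its indicator minus its $\mu_j$-probability.

Put $\bar\varphi=\mathbb E_f\varphi_f$. The mean of $\bar\varphi^2$ is an average covariance of indicators, so Pinsker's inequality bounds it by $\sqrt{\iota_j}$. By Cauchy–Schwarz,

$$\mathbb E_f\,d_f=\mathbb E[\bar\varphi\mid A]\le\beta^{-1/2}\iota_j^{1/4}.$$

Apply this with $A=\{y\in V_j: g(y)\ge q_j(g)\}$, and sample independently in each selector block. By the rule in step 3, every typical option is close for sharp forms of mass at most

$$\frac{2\eta}{\Gamma}+\beta^{-1/2}\sum_j\iota_j^{1/4}.$$

This bound is the same for all options, and its expectation is at most $2\eta/\Gamma+T\sqrt\beta=3\eta/\Gamma$. There are fewer than $\Gamma$ terminal children. The sharp forms in them thus have expected mass at most $3\eta$.

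So at each stage, $f$ enters a terminal cell with $W_f(I_r)>0$ with probability $O(\eta)$. A form that passes all $D$ stages without terminating has $\pi(f)\le\Gamma^{-D}$. Such forms have total mass at most $2^{w^{3/2}}\Gamma^{-D}\le\eta$.

**Condition (S4).** Now condition on $f$ and on all randomness except the depth and base point of block $j^*$. This fixes the cells of $f$ and their pins, since $j^*$ is never a selector or bonus block.

Let $\Psi(y)$ list the values of $f$ and its at most $DH$ pins on a vector $y$ of this block. Let $\Psi_i$ be this list for a uniform vector of depth $i$. It is distributed as $\Psi_{i-1}$ plus an independent term determined by the label. The mutual information between the label and $\Psi_i$ is therefore

$$\operatorname{Ent}(\Psi_i)-\operatorname{Ent}(\Psi_{i-1}).$$

Its average over $i$ is at most $(DH+1)w^3/m=\eta$. By Pinsker's and Markov's inequalities, except with probability $O(\eta)$, each label occupies at least a quarter of the fiber

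$$\{y\in\Omega_{j^*}\mid\Psi(y)=\Psi(o_{j^*})\}.$$

The last set $U'_{j^*}$ is determined by the depth and $\Psi(o_{j^*})$, and the base point is uniform on the fiber. Each trimming removes the base point with probability at most $\sqrt\beta$. Hence $U'_{j^*}$ misses less than a quarter of the fiber, except with probability $4D\sqrt\beta\le4\eta$. Both labels then remain, which gives (S4).

Summing over the stages bounds the failure probability by $O(D\eta)$. □

## 6. CONCLUSIONS

For proofs of infeasibility of bounded mixed-integer programs, a binary expansion of polynomial size can retain the power of branching on the original variables. With the parity expansion, split cuts at the root reproduce any branch-and-cut proof with polynomial overhead. The compact expansion can lose a superpolynomial factor, even with binary branching and all split cuts, but it never loses more than a quasi-polynomial one.

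The polynomials in Theorem 4 are large, and we make no claim of computational benefit. We do not know whether lift-and-project cuts suffice in Theorem 4(c). For programs with polynomial-size trees, the worst-case exponent of the compact reformulation lies between orders $\sqrt{\log N}$ and $\log N$, and its true order remains open.
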